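# Idealised SB-TRPO: The Worst-Case Reward of the Last Iterate

Claude

*Autonomous unpublished manuscript*

## Abstract

The idealised update of *Safety-Biased Trust Region Policy Optimisation (SB-TRPO)* attains the optimal safe reward asymptotically in every finite MDP. We determine how much of this reward it guarantees after $k$ updates. Fix a safety bias $\beta\in(0,1)$, and let $\delta$ be a sufficiently small KL radius and $\gamma$ the discount factor. Over finite MDPs with non-negative rewards and arbitrary initial policies, the worst-case fraction is of order
$$\delta^2+\delta\sqrt{1-\gamma}\qquad\text{for every }k\ge1 .$$
Our bounds match up to constants depending only on $\beta$ if the horizon $1/(1-\gamma)$ is at least $\log^{21}(1/\delta)$, and up to a polylogarithmic factor in $1/\delta$ otherwise. Up to these factors, no number of updates improves on the guarantee given by the first, even for MDPs whose size does not grow with $k$.

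## 1 Introduction

Reinforcement learning with hard constraints seeks the most rewarding policy amongst those that incur no cost. A familiar way to fail is to become safe by abandoning the task. Wagner, Kanwar and Ong (2025) designed SB-TRPO to avoid this. Its idealised update maximises reward in a KL trust region, subject to achieving a fraction $\beta$ of the largest cost reduction available there. They prove that for $\beta\in(0,1)$, cost and reward converge to their optimal values in every finite MDP.

**Limitations of Existing Guarantees.** Training stops after finitely many updates, and the convergence theorem, which is proved by compactness, says nothing about the policy deployed at that point. One might expect a rate. In the usual quadratic model of the trust region, the required cost reduction uses divergence $\beta^2\delta$. A constant share of the budget $\delta$ then remains for reward at every update.

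**Our Approach.** We bound the divergence that actually remains. Its share of the budget can be as small as order $\delta+\sqrt{1-\gamma}$, and no smaller. The extremal example is a random walk whose direction must be reversed: almost the entire budget is spent before the cost falls appreciably. Placing such walks in series forces the algorithm to give up reward over many consecutive updates, ending at any prescribed time.

**Contributions.** For the idealised update with fixed $\beta\in(0,1)$, on finite MDPs with non-negative rewards, we obtain the following.

- **A Guarantee for Every Iterate.** For $\delta\le1$, every update returns a policy with at least a fraction $\frac19(1-\beta)^2(\delta^2+\delta\sqrt{1-\gamma})$ of the optimal safe reward.
- **Matching Examples.** For small $\delta$ and every $k$, we construct a two-action MDP on which the $k$-th iterate obtains no more, up to a constant factor. For horizons below $\log^{21}(1/\delta)$ the factor is polylogarithmic.
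- **Few Suboptimal Iterates.** For rewards in $[0,1]$ and fixed $\delta\le1$, $\gamma$ and accuracy, the number of suboptimal iterates is at most linear in the number of state–action pairs.

## 2 Related Work

**Trust-Region Methods.** SB-TRPO builds on TRPO (Schulman et al., 2015) and CPO (Achiam et al., 2017). The closest result to ours is Theorem 1 of Wagner et al. (2025). We adopt their use of occupancy mixtures to produce feasible policies. Their Lemma 1 shows that mixing does not increase the divergence, and our Lemma 1 quantifies the decrease. Their Example 1 exhibits a permanent loss of reward for CPO, which corresponds to $\beta=1$. For a different update, Hao et al. (2026) prove simultaneous improvement of reward and risk under smoothness and step-size conditions. We know of no previous finite-time reward bounds for idealised SB-TRPO.

**Convergence Rates.** Global rates are known for a mirror-descent form of TRPO (Shani et al., 2020) and for natural policy gradient (Agarwal et al., 2021). In constrained MDPs, Ding et al. (2023) and Lu et al. (2026) give last-iterate rates for primal–dual methods. None of these methods prescribes a fraction of the best local cost reduction.

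**Last-Iterate Lower Bounds.** Cai et al. (2024) show that optimistic multiplicative weights, although convergent in zero-sum games, has no last-iterate rate depending only on the size of the game. Our examples establish an analogous phenomenon through a different mechanism, and identify the order of the guarantee that remains.

## 3 Problem Formulation

We consider finite constrained MDPs $(\mathcal S,\mathcal A,P,r,c,\gamma)$ with an initial distribution $\iota$ and $r,c:\mathcal S\to\mathbb R_{\ge0}$. For a stationary policy $\pi$, let $J_r(\pi)$ and $J_c(\pi)$ be the expected discounted reward and cost. Let $d_\pi$ be its normalised discounted occupancy measure, and put
$$\bar D(\pi\|\pi')=\sum_s d_\pi(s)\,D_{\rm KL}\big(\pi(\cdot|s)\,\|\,\pi'(\cdot|s)\big).$$
Write $J_c^*=\min_\pi J_c(\pi)$ and $J_r^*=\max\{J_r(\pi):J_c(\pi)=J_c^*\}$, and let $\pi^*$ attain both values.

A *run* of idealised SB-TRPO starts at any $\pi_0$. With $c_k^*=\min\{J_c(\pi):\bar D(\pi_k\|\pi)\le\delta\}$, the next policy $\pi_{k+1}$ is any solution of
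$$\max_\pi J_r(\pi)\quad\text{s.t.}\quad J_c(\pi)\le(1-\beta)J_c(\pi_k)+\beta c_k^*,\qquad\bar D(\pi_k\|\pi)\le\delta.\tag{Update}$$
We call the right-hand side of the cost constraint the *target*. The *worst-case reward fraction* is
$$\rho_k(\beta,\delta,\gamma)=\inf\ J_r(\pi_k)/J_r^*,$$
where the infimum ranges over all runs in all such MDPs with discount factor $\gamma$ and $J_r^*>0$.

The occupancy measures of stationary policies form a convex set, which also contains those of history-dependent policies (Altman, 1999). We write $(1-t)\pi\oplus t\pi'$ for a stationary policy with occupancy $(1-t)d_\pi+td_{\pi'}$. Reward and cost are linear under this mixture.

**Discussion.** A small fraction would mean little if $J_r^*$ were negligible compared with other attainable returns. Our examples therefore satisfy $\max_\pi J_r(\pi)=O_\beta(J_r^*)$.

## 4 Worst-Case Guarantees

Throughout, let
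$$\eta=\delta+\sqrt{1-\gamma}.$$

### 4.1 Reward of the Last Iterate

**Theorem 1 (Worst-Case Reward).** *For every $\beta\in(0,1)$ there are $C_\beta,\delta_\beta>0$ such that the following hold for all $k\ge1$ and $\gamma\in(0,1)$.*

1. *If $\delta\le1$ then $\rho_k\ge\frac19(1-\beta)^2\,\delta\eta$.*
2. *If $\delta\le\delta_\beta$ and $1/(1-\gamma)\ge\log^{21}(1/\delta)$ then $\rho_k\le C_\beta\,\delta\eta$.*
3. *If $\delta\le\delta_\beta$ then $\rho_k\le C_\beta\,\delta\log^2(1/\delta)$.*

*Each upper bound holds for every run from a specified deterministic policy in an MDP with two actions, $J_c^*=0$ and $\max_\pi J_r(\pi)\le C_\beta J_r^*$. The MDP depends on $k$, but its number of states is bounded independently of $k$.*

For example, $\rho_k=\Theta_\beta(\delta^{3/2})$ when $1-\gamma=\delta$, and $\rho_k=\Theta_\beta(\delta^2)$ when $1-\gamma\le\delta^2$. When the horizon condition in part 2 fails, parts 1 and 3 differ by a factor $O_\beta(\log^{13}(1/\delta))$.

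**Intuition for the Scale $\eta$.** Consider a costly path of $m\approx\eta/(1-\gamma)$ states with a safe exit at its left end. The current policy always moves right. Most trajectories enter at the right end, and a few enter at the left, which gives every state some occupancy.

Bringing the majority to safety requires a leftward drift. Merely removing the rightward drift costs $\log2$ per unit of occupancy. A further drift of order $\eta$ then crosses the path within the horizon, and increases the divergence by a relative amount $O(\eta)$. Hence a partial cost reduction needs almost as much divergence as a nearly complete one.

Two conditions limit $\eta$. The path must carry occupancy of order $\delta$, so $\eta\gtrsim\delta$. The drift must also dominate diffusion, so $\eta m\gtrsim1$, that is, $\eta\gtrsim\sqrt{1-\gamma}$.

*Proof sketch.* Complete proofs are in Appendices A.1–A.4. For part 1, the mixture of the current policy and the cost minimiser that meets the target leaves divergence $\Omega_\beta(\delta\eta)$ unused. We spend it on mixing in $\pi^*$.

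For part 2, the agent chooses between a safe goal and a corridor of the paths above, which we call *gates*. Later sections of the corridor have more cost and less reward per unit of cost. A separate, easily reduced cost occupies the first updates. Each remaining update must reverse a gate, and the optimal choice cuts off the last intact section of the corridor. The remaining divergence is worth more at that gate than at the goal, so the goal is never visited. The reward thus decays geometrically to $O_\beta(\delta\eta)J_r^*$. Part 3 uses a simpler example without gates. ∎

### 4.2 Number of Suboptimal Iterates

Theorem 1 allows a poor iterate at any prescribed time. Nevertheless, the number of poor iterates can be bounded independently of the costs and transition probabilities.

**Theorem 2 (Few Suboptimal Iterates).** *Let $\beta\in(0,1)$, $\delta\le1$, $\varepsilon\in(0,\frac12)$ and $r:\mathcal S\to[0,1]$. In every run, the number of indices $k$ with $(1-\gamma)(J_r^*-J_r(\pi_k))>\varepsilon$ is*
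$$O_\beta\Big(\frac{|\mathcal S||\mathcal A|}{\delta}\log\frac1{(1-\gamma)\delta\varepsilon}\Big).$$

*Proof sketch.* The cost gap decays geometrically. The reward gap contracts as well, up to a small error, unless some action's cost advantage is comparable to the cost gap. Each state–action pair is in that range for one short interval. This counting follows the spirit of Ye's (2011) analysis of policy iteration. See Appendix A.5. ∎

## 5 Discussion

Choosing $\beta<1$ reserves a fixed share of the achievable cost reduction. It does not reserve a fixed share of the trust region when $\delta$ is small and the horizon is long. A policy can then greatly increase the occupancy of states that carry little weight in the divergence, and the quadratic model does not capture this.

**Conclusion.** The asymptotic theorem for SB-TRPO can be strengthened to a bound on how many iterates are poor. For fixed $\beta$ and small $\delta$, it cannot be strengthened to a last-iterate rate for the reward fraction that depends only on $\beta,\delta,\gamma$ and the size of the MDP.

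**Limitations.** Our results concern the idealised update, not its gradient-based implementation. The examples use deterministic initial policies and costs whose range grows exponentially with $k$. We do not determine the dependence on $\beta$, and a polylogarithmic gap remains for short horizons. The constants in the examples are too large for numerical conclusions at practical values of $\delta$.

## A Supplementary Materials for Section 4

We write $\alpha=1-\beta$ and $\bar\gamma=1-\gamma$, and $\mathrm{kl}$ for the divergence between Bernoulli distributions.

### A.1 Proof of Theorem 1, Part 1

**Lemma 1.** *If $\bar D(\pi\|\pi')\le\delta\le1$ and $\tilde\pi=\alpha\pi\oplus\beta\pi'$, then $\bar D(\pi\|\tilde\pi)\le\delta-\alpha\delta\eta/7$.*

*Proof.* Let $K=\bar D(\pi\|\pi')$. Draw $(s,a)\sim d_\pi$ and set
$$w=\frac{d_{\pi'}(s)}{d_\pi(s)},\qquad W=\frac{d_{\pi'}(s,a)}{d_\pi(s,a)},\qquad\ell=\log\frac{\pi(a|s)}{\pi'(a|s)},\qquad t=\frac\alpha{\alpha+\beta w}.$$
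Both $w$ and $W$ are positive since $K<\infty$. Moreover $\mathbb Ew\le1$, so $\Delta:=\mathbb E(w-2)_+\le1$. At $s$ we have $\tilde\pi=t\pi+(1-t)\pi'$. With $\psi(z)=\log(\beta+\alpha/z)$, it follows that
$$\sigma:=K-\bar D(\pi\|\tilde\pi)=\mathbb E\log(1-t+te^\ell)=\mathbb E\psi(W)-\mathbb E\psi(w).$$
We derive one bound from each expression.

First, Jensen's inequality gives $\log(1-t+te^\ell)\ge x\ell-\mathrm{kl}(x\|t)$ for $x\in(0,1)$. Fix $y\in(0,\frac12]$ and take $x=\max\{t,\alpha y\}$. Then
$$\mathrm{kl}(x\|t)\le\alpha y\log_+\big(y(\alpha+\beta w)\big)\le\alpha y(yw-1)_+\le\alpha y^2(w-2)_+ .$$
Since $x$ depends only on $s$ and $\mathbb E[\ell\mid s]\ge0$,
$$\sigma\ge\alpha yK-\alpha y^2\Delta.\tag{1}$$

Second, both occupancies satisfy $d(s')=\bar\gamma\iota(s')+\gamma\sum_{s,a}d(s,a)P(s'|s,a)$. Thus $w(s')$ is at least the weighted average of $1$ and the values $W(s,a)$, with weights proportional to $\bar\gamma\iota(s')$ and $\gamma d_\pi(s,a)P(s'|s,a)$. As $\psi$ is convex and decreasing with $\psi(1)=0$, we get $\mathbb E\psi(w)\le\gamma\,\mathbb E\psi(W)$.

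The function $\psi(z)+\alpha(z-1)$ is non-negative and has derivative at least $\alpha/2$ on $[2,\infty)$. Hence $\mathbb E\psi(w)\ge\alpha\Delta/2$, and
$$\sigma\ge(1/\gamma-1)\,\mathbb E\psi(w)\ge\bar\gamma\alpha\Delta/2.\tag{2}$$

Let $S=\delta-K+\sigma$ be the unused divergence. By (1) and (2), $S\ge\alpha y\delta-\alpha y^2\Delta$ and $S\ge\bar\gamma\alpha\Delta/2$. Taking $y=\delta/2$ gives $4S\ge\alpha\delta^2$. Taking $y=\sqrt{\bar\gamma}/2$ gives $3S\ge\alpha\delta\sqrt{\bar\gamma}$. Adding these proves the claim. ∎

*Proof of Theorem 1, part 1.* Apply Lemma 1 with $\pi=\pi_{k-1}$ and a policy $\pi'$ attaining $c_{k-1}^*$. The cost of $\tilde\pi$ equals the target. Let $b=\alpha^2\delta\eta/9\le2/9$ and $\hat\pi=(1-b)\tilde\pi\oplus b\pi^*$. Then $J_c(\hat\pi)\le J_c(\tilde\pi)$. Using $d_{\hat\pi}(s,a)\ge(1-b)d_{\tilde\pi}(s,a)$ and $d_{\tilde\pi}\ge\alpha d_\pi$,
$$\bar D(\pi\|\hat\pi)-\bar D(\pi\|\tilde\pi)\le\sum_sd_\pi(s)\log\Big(1+\frac{b\,d_{\pi^*}(s)}{(1-b)d_{\tilde\pi}(s)}\Big)\le\frac b{(1-b)\alpha}\le\frac{\alpha\delta\eta}7 .$$
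So $\hat\pi$ is feasible, and $J_r(\pi_k)\ge J_r(\hat\pi)\ge bJ_r^*$. ∎

### A.2 Gates

A *gate* has a parameter $\xi$, states $1,\dots,m$, an *output* state, and an absorbing *sink*. It is entered at state $1$ with probability $\xi$ and at state $m$ otherwise. From state $i$ the process *jumps* to the output with probability $h=\bar\gamma/\xi$. Otherwise, action $\mathsf R$ leads to $i+1$ and action $\mathsf L$ to $i-1$, where $m+1$ is the output and $0$ is the sink.

For a policy with $p_i=\pi(\mathsf R|i)$, let $\nu_i$ be the expected discounted number of visits to $i$, counting time from entry. Let $Q=\mathbb E\gamma^T$, where $T\le\infty$ is the arrival time at the output. A superscript $0$ refers to the policy that always plays $\mathsf R$. Define
$$v=Q/Q^0,\qquad K=\sum_i\nu_i^0\log(1/p_i).$$
Thus $v$ is the relative flow through the gate, and $K$ is the unnormalised divergence from always playing $\mathsf R$.

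**Lemma 2.** *Let $\xi$ be at most a small absolute constant. Suppose $\eta\le\xi^5$ and $8\eta\le\bar\gamma B\le16\eta$, and set $m=\lfloor B(1-\eta\xi^{-4})/(\xi\log2)\rfloor$.*

1. *We have $Q^0\ge1-25\eta$ and $0\le1-v\le2K$. Moreover $v=1$ only if all $p_i=1$.*
2. *Some policy has $v\le6\xi$ and $K\le B-1$.*
3. *If $v\le1-4\xi$ then $K\ge B(1-2\eta\xi^{-4})$.*
4. *If $v\le\frac12$ and $K\le B$, then for all small $t>0$ one can lower $v$ by exactly $t\xi^8/(B\eta)$ whilst raising $K$ by at most $t$.*

*Proof.* Implied constants in this proof are absolute. Since $\bar\gamma\le\eta^2$, we have
$$B\eta\ge8,\qquad hm=\Theta(\eta\xi^{-2})=O(\xi^3),\qquad hm^2=\Theta(B\eta\xi^{-3}).$$
Let $g=\gamma(1-h)$, so that $g^m\ge1-2hm$. For all $i$ we have $\xi g^m\le\nu_i^0\le1$, and $\nu_i^0\le\xi$ for $i<m$.

*(1)* Always playing $\mathsf R$ gives $\mathbb ET\le1+\xi m$, so $Q^0\ge1-\bar\gamma(1+\xi m)\ge1-25\eta$. Couple this policy with any other, using the same entry state and jump times. It arrives no later, and it arrives strictly earlier with positive probability if some $p_i<1$. The two trajectories agree until the first $\mathsf L$. Hence $Q^0-Q\le\sum_i\nu_i^0(1-p_i)\le K$.

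*(2)* Let $M=\sqrt{\xi/(hm)}\ge1$ and define
$$X_i=\min\{i,m-i,M\}^2\quad(0\le i<m),\qquad X_m=\xi,\qquad Y_i=X_{i-1}+1,\qquad p_i=\frac{X_i}{X_i+Y_i}.$$
Consider this walk without jumps or discounting, started with mass $1+\xi$ at $m$. The numbers $X_i$ and $Y_i$ satisfy its balance equations, so they are the expected numbers of right and left moves from $i$.

A walk started at $m$ therefore exits to the right with probability at most $\xi$, and its expected duration is at most $3mM^2$. With jumps restored, one occurs with probability at most $3hmM^2=3\xi$. Adding the probability of entering at $1$ gives $Q\le5\xi$, so $v\le6\xi$.

For $1\le i<m$ let $t_i=\log(Y_i/X_i)$. Then
$$\log(1/p_i)=\log(1+e^{t_i})\le\log2+t_i/2+t_i^2/8 .$$
Telescoping gives $\sum_{i<m}t_i\le\sum_{i<m}1/X_i$. Also $t_i^2=O(1/X_i)$, because $X_i\ge1$ and $|\sqrt{X_i}-\sqrt{X_{i-1}}|\le1$. Finally, $\sum_{i<m}1/X_i\le4+m/M^2$. Therefore
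$$K\le\xi m\log2+O(\xi+hm^2)+\log(1+2/\xi)\le B-B\eta\xi^{-4}+O(B\eta\xi^{-3})\le B-1 .$$

*(3)* We may assume $K<\infty$, so all $p_i$ and $\nu_i$ are positive. Now put $X_i=\nu_ip_i$ and $Y_i=\nu_i(1-p_i)$, and let $F=gY_1$ be the discounted flow into the sink. Then
$$Q+F+\bar\gamma\sum_i\nu_i=1,\qquad Q=gX_m+\gamma h\sum_i\nu_i .$$
Hence $\bar\gamma\sum_i\nu_i\le\xi/\gamma\le2\xi$, and so $F\ge1-v-2\xi\ge2\xi$. Also $Y_1/X_m\ge F$.

For $i<m$, comparing the flows into and out of $\{1,\dots,i\}$ gives $\xi+gY_{i+1}\ge gX_i+F$. Thus $Y_{i+1}-X_i\ge F/2$, and
$$\log\frac{Y_{i+1}}{X_i}\ge1-\frac{X_i}{Y_{i+1}}\ge\frac F{2\nu_{i+1}} .$$
Since $\nu_i\ge2\sqrt{X_iY_i}$, we have $\log(1/p_i)\ge\log2+\frac12\log(Y_i/X_i)$. Summing over $i$,
$$K\ge\xi g^m\Big(m\log2+\frac12\log F+\frac F4\sum_{i\ge2}\frac1{\nu_i}\Big)\ge B(1-2\eta\xi^{-4})+\frac{\xi F}8\sum_{i\ge2}\frac1{\nu_i}.\tag{3}$$

*(4)* Here $\nu_1\ge F\ge\frac14$, so (3) and $K\le B$ give $\Sigma:=\sum_{i}1/\nu_i=O(B\eta\xi^{-5})$. By Cauchy–Schwarz, $Q\ge\gamma hm^2/\Sigma=\Omega(\xi^2)$.

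The policy that always plays $\mathsf L$ visits each state at most once. It reaches the output with probability at most $hm\le Q/2$. Mixing in its occupancy with weight $\theta\le\frac12$ therefore lowers $v$ linearly in $\theta$, by at least $\theta Q/2$. It raises $K$ by at most
$$\sum_i\log\Big(1+\frac\theta{(1-\theta)\nu_i}\Big)\le2\theta\Sigma .$$
The claim follows because $Q/(4\Sigma)=\Omega(\xi^7/(B\eta))$ exceeds $\xi^8/(B\eta)$. ∎

To *open* a gate means to install the policy of Lemma 2(2) there.

### A.3 Proof of Theorem 1, Part 2

We first choose a large integer $n_0$ depending on $\beta$, and then a small $\delta_\beta$. Implied constants depend only on $\beta$. In Lemmas 3–5 they are independent of $n_0$, and $o(1)$ denotes a quantity tending to $0$ as $n_0\to\infty$, uniformly in everything except $\beta$.

**Parameters.** Set
$$u=1/\alpha,\qquad q=u^{1/4},\qquad\lambda=1+\beta-\beta^2/2,\qquad G=1/(\delta\eta),\qquad\xi_j=(j+n_0)^{-2}.$$
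Let $N^*$ be the least integer with $\beta(1-1/q)q^{2N^*}>G$. Put $N=\min\{N^*,n_0+k\}$ and $k_0=k-(N-n_0)\ge0$.

For small $\delta$ we have $n_0<N=O(\log(1/\delta))$. The horizon condition then gives
$$\eta\le\delta+\log^{-21/2}(1/\delta)\le\xi_N^5 .$$

**States and transitions.** The process starts at a *hub* with probability $\frac12$. It starts at each of $N+1$ states, called *taps* $0,\dots,N$, with probability $\omega$, and at the sink otherwise. The small number $\omega>0$ is chosen last.

- The process stays at the hub with probability $\gamma$, whatever the action. When it leaves, $\mathsf L$ leads to a *goal* state, and $\mathsf R$ leads at random to gate $0$ or the sink.
- Gate $j\in\{0,\dots,N\}$ has parameter $\xi_j$. For $j<N$, its output leads into gate $j+1$.
- At tap $j$, action $\mathsf R$ leads to an output state of its own, and $\mathsf L$ leads to the sink.
- The goal, the tap outputs and the output of gate $N$ lead to the sink.

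Actions have no effect outside the hub, gates and taps. None of the modifications below changes them there.

Let $\pi_0$ always play $\mathsf R$, and let $\mu_j$ be its discounted probability of entering gate $j$. The hub has occupancy $1/(2+2\gamma)\ge\frac14$ and discounted outflow $\gamma/(2+2\gamma)\ge\frac18$. We can therefore choose its transitions so that $\mu_0=\delta/(8\eta)$.

Give gate $j$ the length from Lemma 2 with $B=B_j:=\delta/(\bar\gamma\mu_j)$. Inductively, $\mu_j\ge\mu_{j+1}\ge(1-26\eta)\mu_j$. Since $26N\eta\le\frac12$, all $\mu_j$ lie in $[\mu_0/2,\mu_0]$, so the lemma applies to every gate. There are $O(N^3\eta/\bar\gamma)$ states, which is bounded independently of $k$.

**Rewards and costs.** For a policy $\pi$, let $v_j,K_j$ be the quantities of gate $j$, and put
$$x=\pi(\mathsf L|\text{hub}),\qquad w_j=(1-x)v_0\cdots v_j,\qquad z_j=\pi(\mathsf R|\text{tap }j).$$
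These are proportional to the occupancies of the goal, the gate outputs and the tap outputs. We can thus assign non-negative rewards and costs to those states so that
$$J_c=\sum_{j=0}^N(a_jw_j+b_jz_j),\qquad J_r=Gx+\sum_{j=0}^N(\kappa_ja_jw_j+\kappa_j'b_jz_j).$$
The coefficients are
$$a_0=1,\qquad a_j=\beta u^j\quad(j\ge1),\qquad\kappa_j=q^{-2j},$$
$$b_j=\beta a_j,\qquad\kappa_j'=q^{-2j-1}\qquad(j<N),$$
$$b_N=\lambda u^{N+k_0}-u^N-\beta u^{N-1},\qquad\kappa_N'=q^{-2N-1}u^{-k_0}.$$
Note that $\sum_{j\le n}a_j=u^n$, $b_N\ge\beta^2u^N/2$ and $J_c(\pi_0)=\lambda u^{N+k_0}$. Taking $x=1$ and all $z_j=0$ shows that $J_c^*=0$ and $J_r^*=G$. Every policy has $J_r\le G+O(q^{2N})=O(G)$.

**Divergences.** Call $\pi$ *$n$-intact* if it always plays $\mathsf R$ at the hub and in gates $0,\dots,n$. In the divergence from such a policy, gate $j\le n$ contributes $\delta K_j/B_j$. The hub contributes $\log(1/(1-x))/(2+2\gamma)$, whose derivative in $x$ is at least $\frac14$.

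Let $\epsilon=\beta^2/(2J_c(\pi_0))$, so that $\epsilon\sum_jb_j\le1$. Setting a tap to any value in $[\epsilon,1-\epsilon]$, or lowering it to any value at least $\epsilon$, contributes at most $\omega\log(1/\epsilon)$. For small $\omega$, we may therefore open one gate $j\le n$ and make such changes at all taps without leaving the trust region.

**Lemma 3.** *There is $C_1=C_1(\beta)$ with the following property. If $n_0\le n\le N$ and $\pi_t$ is $n$-intact with $\sum_ja_jw_j\le4u^n$, then $c_t^*\le C_1u^n/n^2$.*

*Proof.* Open gate $j=\lfloor n/2\rfloor$ and set all taps to $\epsilon$. The resulting cost is at most $u^j+24\xi_ju^n+1$. ∎

**Lemma 4.** *For $0\le t\le k_0$, the policy $\pi_t$ is $N$-intact, has $z_j=1$ for all $j<N$, and satisfies*
$$0\le J_c(\pi_t)-\lambda u^{N+k_0-t}\le C_1u^N/N^2 .$$

*Proof.* This holds for $t=0$. Suppose it holds for some $t<k_0$; then $N=N^*$. By Lemma 3, the next target $\Gamma$ satisfies the displayed bounds for $t+1$. In particular $\Gamma\ge\lambda u^N$. Lowering only tap $N$ until the cost equals $\Gamma$ leaves $b_Nz_N\ge\beta^2u^N/2$. So $z_N\ge\epsilon$, and this policy is feasible.

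In $J_r-\kappa_N'J_c$, every $w_j$ and every $z_j$ with $j<N$ has a positive coefficient. The coefficient of $w_N\le1-x$ exceeds $G$, by the choice of $N^*$. By Lemma 2(1), this function is therefore maximised exactly by the $N$-intact policies with $z_j=1$ for $j<N$. Our feasible policy is one of them and has the largest permitted cost. Hence every solution of the update is one of them and has cost $\Gamma$. ∎

**Lemma 5.** *For $n=N,N-1,\dots,n_0$, the policy $\pi_{k_0+N-n}$ is $n$-intact, has $z_{n-1}\ge\frac34$, and satisfies*
$$\lambda\le J_c/u^n\le\lambda+C_1u/n.\tag{4}$$

*Proof.* Lemma 4 gives the case $n=N$. Suppose the current policy $\pi$ satisfies the claim for some $n>n_0$, and let $\pi^+$ be any solution of the update. By (4) and Lemma 3, the target $\Gamma$ satisfies
$$\lambda\le\Gamma/u^{n-1}\le\lambda+C_1u/n+C_1u/n^2\le\lambda+C_1u/(n-1).\tag{5}$$

Put $\kappa=\kappa_{n-1}'$ and $U=q^{2n}$, so that $\kappa u^n=qU$ and $\xi_n^{-8}=o(U)$. Consider
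$$\Lambda=J_r-\kappa J_c,$$
which does not depend on $z_{n-1}$. Call the variables $w_0,\dots,w_{n-1},z_0,\dots,z_{n-2}$ *high*, and the variables $w_j,z_j$ with $j\ge n$ *low*. Reward per unit of cost is at least $q\kappa$ for high variables and at most $\kappa/q$ for low ones.

Let $\Lambda^*$ be the sum of the coefficients in $\Lambda$ of the high variables. Then
$$\Lambda=\Lambda^*+Gx-E .$$
Here $E\ge0$ sums the distances of high variables from $1$ and of low variables from $0$, weighted by the absolute values of their coefficients. The weights of $w_{n-1}$, $w_n$ and $z_{n-2}$ are $\Theta(U)$. By the definition of $\lambda$, every policy satisfies
$$J_c=\lambda u^{n-1}+\beta^2u^{n-1}\big(z_{n-1}-\tfrac12\big)+O(E/\kappa).\tag{6}$$

*Step 1: a feasible policy.* Starting from $\pi$, open gate $n$, set the high taps to $1-\epsilon$, and set the low taps to $\epsilon$. Then $x=0$ and $E\le1+6\xi_n\kappa J_c(\pi)=o(U)$. By (5) and (6), some $z_{n-1}=\frac12+o(1)$ makes the cost exactly $\Gamma$. This policy is feasible and has reward $\Lambda^*+\kappa\Gamma-o(U)$.

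From now on, all variables refer to $\pi^+$. Its optimality gives
$$E+\kappa(\Gamma-J_c)\le Gx+o(U).\tag{7}$$

*Step 2: one gate uses almost all the divergence.* We have $u^nw_n\le J_c\le\Gamma$ and $\lambda/u<1-\beta^2$, so $w_n\le1-\beta^2+o(1)$. On the other hand, $x\le4\delta=o(1)$ and $\sum_j\xi_j=o(1)$. Hence $v_j\le1-4\xi_j$ for some $j\le n$.

By Lemma 2(3), this gate leaves divergence at most $2\delta\eta\xi_n^{-4}$ for the hub. Thus $Gx\le8\xi_n^{-4}=o(U)$. Now (5), (6) and (7) yield
$$E=o(U),\qquad z_{n-1}=\tfrac12+o(1),\qquad w_{n-1},\,z_{n-2}=1-o(1),\qquad v_n=o(1).\tag{8}$$
The term of $w_{n-1}$ in $\Lambda$ is $\Omega(U)$, whereas the negative terms total $o(U)$ in absolute value. Therefore
$$\sum_{i\ge j}(\kappa_i-\kappa)a_iw_i>0\qquad\text{for every }j\le n-1.\tag{9}$$

*Step 3: the cost constraint is active.* If $J_c<\Gamma$, raise $z_{n-1}$ slightly. This increases the reward. It also lowers the divergence, because the value of this tap under $\pi$ is at least $\frac34$. Hence $J_c=\Gamma$.

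*Step 4: an exchange principle.* Suppose that a modification of $\pi^+$ outside the taps has these three properties:

- it strictly increases $\Lambda$;
- it changes the cost by $\Delta c=o(u^n)$;
- it lowers the divergence by at least $4\omega|\Delta c|/b_{n-1}$.

By (8), we can restore the cost by moving $z_{n-1}$ within $[\frac14,\frac34]$. On this interval the tap's contribution to the divergence is $4\omega$-Lipschitz. The resulting policy is feasible and has larger reward than $\pi^+$, which is impossible.

In Steps 5 and 6, the divergence saved is at least a positive multiple of $|\Delta c|$. The multiple depends neither on $\omega$ nor on the run. We fix $\omega$ so small that the third property follows, for every $n$.

*Step 5: gates $0,\dots,n-1$ are unchanged.* Otherwise, Lemma 2(1) gives some $j<n$ with $1>v_j\ge w_{n-1}=1-o(1)$. Reset this gate to always playing $\mathsf R$. This multiplies each $w_i$ with $i\ge j$ by $1/v_j$, so it increases $\Lambda$ by (9). The cost changes by at most $2(1-v_j)\Gamma=o(u^n)$. By Lemma 2(1), the divergence falls by at least $\delta(1-v_j)/(2B_j)$. This contradicts Step 4.

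*Step 6: the hub is unchanged.* Suppose $x>0$, and let $t>0$ be small. Since $v_n\le\frac12$ and $K_n\le B_n$, Lemma 2(4) lets us lower $v_n$ by $tG\xi_n^8/8$ with additional divergence at most $t/8$. Only low variables change. By (8), $\Lambda$ increases by $\Omega(U\xi_n^8)\,Gt$, which exceeds $Gt$.

Next lower $x$ by $t$. This saves divergence at least $t/4$. It also scales up the positive sum in (9) for $j=0$, so $\Lambda$ decreases by at most $Gt$.

Altogether $\Lambda$ increases, the divergence falls by at least $t/8$, and the cost changes by at most $u^N(G+1)t$. This contradicts Step 4.

Thus $\pi^+$ is $(n-1)$-intact. The remaining claims follow from (8), Step 3 and (5). ∎

*Proof of Theorem 1, part 2.* Apply Lemma 5 with $n=n_0$. The policy $\pi_k$ has $x=0$, and all $\kappa_j,\kappa_j'$ are at most $1$. Hence
$$J_r(\pi_k)\le J_c(\pi_k)\le4u^{n_0}=4u^{n_0}\,\delta\eta\,J_r^* .\qquad∎$$

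### A.4 Proof of Theorem 1, Part 3

Start with probability $1$ at a hub with the self-loop and goal of Appendix A.3, and let $\pi_0$ always play $\mathsf R$. The hub has occupancy at least $\frac12$, and $\mathrm{kl}(x\|x')\ge(\sqrt x-\sqrt{x'})^2$. So each update increases $\sqrt x$ by at most $\sqrt{2\delta}$.

Let $T=\lceil\log(1/\delta)/\log(1/\alpha)\rceil$. If $k<T$, take $J_c=0$ and $J_r=x$. Then $J_r^*=1$ and $J_r(\pi_k)\le2\delta T^2$.

If $k\ge T$, put $k_0=k-T$ and $\phi=\alpha^{k_0+1}$. Leaving the hub under $\mathsf R$ leads to tap $1$ with probability $\omega$, and to the sink otherwise. The output of tap $1$ leads to an unsafe state with probability $\phi$, and to tap $2$ otherwise. The output of tap $2$ is the same unsafe state, which leads to the sink. Choose rewards and costs so that
$$J_c=(1-x)z_1\big(\phi+(1-\phi)z_2\big),\qquad J_r=x+2(1-x)z_1+J_c .$$
Then $J_c^*=0$, $J_r^*=1$ and $\max_\pi J_r=3$.

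Take $\omega$ so small that multiplying either tap by any factor in $[\beta\alpha^k,1]$ stays within the trust region. Scaling $z_1$ shows that $c_t^*\le\alpha^k$. Hence $J_c(\pi_t)\le\alpha^t+\alpha^k$ for all $t$.

We claim that for $t\le k_0$, the policy $\pi_t$ has $x=0$, $z_1=1$ and $J_c\ge\alpha^t$. Inductively, the target for $\pi_t$ is at least $\alpha^t$. It can be met exactly by lowering only $z_2$, to a value at least $\alpha^{k_0}-\phi=\beta\alpha^{k_0}$. Moreover $J_r-J_c\le2$, with equality only if $x=0$ and $z_1=1$. So every solution has these values and meets the target exactly, which proves the claim.

After $T$ further updates we have $x\le2\delta T^2$ and $J_c\le2\alpha^k\le2\delta$. Also $(1-x)z_1\le2\alpha^k/\phi\le2\delta/\alpha$. Thus $J_r(\pi_k)=O_\beta(\delta\log^2(1/\delta))$. ∎

### A.5 Proof of Theorem 2

Let $A(s,a)\ge0$ be the advantage with respect to the minimal cost-to-go. Define
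$$\Phi_k=\bar\gamma\big(J_c(\pi_k)-J_c^*\big)=\sum_{s,a}d_{\pi_k}(s,a)A(s,a),\qquad\Delta_k=\bar\gamma\big(J_r^*-J_r(\pi_k)\big)\le1 .$$
By the chain rule, $\bar D(\pi\|\pi')$ is at most the KL divergence between the state–action occupancies. In particular, $e^{-\delta}\pi_k\oplus(1-e^{-\delta})\pi^*$ lies in the trust region. Hence $\Phi_{k+1}\le(1-\beta\delta/2)\Phi_k$.

Put $M=8/(\alpha\bar\gamma\delta\varepsilon)$. Call $k$ *critical* if $\Phi_k/M<A(s,a)\le M\Phi_k$ for some pair $(s,a)$. The critical indices lie in at most $|\mathcal S||\mathcal A|$ intervals, each of length $O_\beta(\delta^{-1}\log M)$.

Let $k$ be non-critical and write $d=d_{\pi_k}$. The pairs with $A>M\Phi_k$ have total occupancy at most $1/M$, and all other pairs have $A\le\Phi_k/M$. Follow $\pi_k$ until it first proposes a pair of the former kind, and from that step on play only actions with $A=0$. The resulting occupancy $d'$ satisfies
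$$\sum d'A\le\Phi_k/M,\qquad\tau:=\sum(d-d')_+\le\frac1{\bar\gamma M}=\frac{\alpha\delta\varepsilon}8 .$$
The second bound holds because $\tau$ is at most the discounted probability of switching.

Let $d''=\frac\alpha2d+(1-\frac\alpha2)d'$ and $\hat d=(1-\frac\delta4)d''+\frac\delta4d_{\pi^*}$. Then
$$D_{\rm KL}(d\|\hat d)\le\sum\frac d{d''}(d-d'')_++\log\frac1{1-\delta/4}\le\frac{2\tau}\alpha+\frac\delta3\le\delta .$$
Also $\sum\hat dA\le(\alpha/2+1/M)\Phi_k\le\alpha\Phi_k$. Since $c_k^*\ge J_c^*$, the policy with occupancy $\hat d$ is feasible. Therefore $\Delta_{k+1}\le(1-\delta/4)(\Delta_k+\tau)$, which gives
$$\Delta_{k+1}-\varepsilon/2\le(1-\delta/4)(\Delta_k-\varepsilon/2).$$

Consequently, each of the at most $|\mathcal S||\mathcal A|+1$ maximal non-critical intervals contains $O(\delta^{-1}\log(1/\varepsilon))$ indices with $\Delta_k>\varepsilon$. Adding the critical indices proves the theorem. ∎
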